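# Testing for no effect on the modal direction in circular regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the hypothesis that the modal direction of a circular response does not depend on $d$ covariates, when concentration, asymmetry and peakedness may depend on them arbitrarily. Under unimodality alone, we characterize the continuous unimodal alternatives against which no valid test has power above its level. They include every von Mises regression with concentration at most $(\log 2)/2$. When the null hypothesis keeps the antimode away from the mode, we construct tests that are valid in finite samples. We derive their separation rates for an $s$-Hölder modal direction and a design density bounded above and below. Against alternatives with a Lipschitz density derivative, a nondegenerate mode and an opposite nondegenerate antimode, the minimax rate is $n^{-2s/(10s+d)}$. If these alternatives are also symmetric, or generalized Batschelet with given peakedness, the rates $n^{-1/5}$ for $d\le 3s$ and $n^{-3s/(9s+2d)}$ for $3s<d<12s$ are attained without restricting the null hypothesis. Both are optimal already for von Mises regression. For $d\ge 12s$, that model improves on the general rate by at most a logarithmic factor.

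**KEYWORDS**

directional statistics, minimax separation rate, modal regression, no-effect test, unimodality

## 1 | INTRODUCTION

A basic question in regression is whether the covariates move the location of the response. For a skewed circular response, the natural location is often the modal direction. Covariates may change the concentration or the asymmetry, and with them the mean direction, while the modal direction stays fixed.

The orientation of migrating songbirds (Sjöberg & Nilsson, 2015) is an example. Flight directions are skewed and become more concentrated with altitude, and one wants to know whether the preferred direction changes too. Ameijeiras-Alonso and Gijbels (2026) analyze these data with a two-piece conditional density whose modal direction and concentration are fitted by local likelihood. They point out the lack of a no-effect test for the modal direction, and rely on pointwise bootstrap intervals within their model. In such a model, information about the mode comes from the whole density. A change of shape that the family cannot represent may therefore be read as a change of mode.

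Our first objective is to find out when the question can be answered without a model for the shape. On the line, a mixture of densities that are unimodal about one point is unimodal about that point. On the circle this is false. We show that large movements of the modal direction can then be undetectable at every sample size, and we identify exactly which ones.

Our second objective is to find optimal tests once the antimode is kept away from the mode, with no other restriction on the conditional densities under the null hypothesis. Table 1 gives the smallest detectable $L^2$ effect for an $s$-Hölder modal direction and $d$ covariates. A semiparametric model can be used to gain power without being trusted for the level. With $s=2$ and up to six covariates, the resulting rate is that of locating the mode of a single density.

**TABLE 1** Minimax separation rates under the conditions of Section 4.

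| Alternatives | $d\le 3s$ | $3s<d<12s$ | $d\ge 12s$ |
|---|---|---|---|
| Regular shapes, (C1)–(C2) | $n^{-2s/(10s+d)}$ | $n^{-2s/(10s+d)}$ | $n^{-2s/(10s+d)}$ |
| Von Mises, or regular and symmetric | $n^{-1/5}$ | $n^{-3s/(9s+2d)}$ | $n^{-2s/(10s+d)}$, up to a logarithm |

*Note:* The upper bounds of the second row also hold for generalized Batschelet alternatives with given peakedness parameters in $(-1,1)$ and concentration bounded above and away from zero.

Section 2 states the problem and reviews earlier work. The tests are defined in Section 3 and analyzed in Section 4. Section 5 gives a simple version that can be attached to any fitted model, and Section 6 contains a discussion. All proofs are in the Appendix.

## 2 | THE NO-EFFECT HYPOTHESIS FOR CIRCULAR RESPONSE

Let $(X_1,\Phi_1),\ldots,(X_n,\Phi_n)$ be i.i.d. copies of $(X,\Phi)\in[0,1]^d\times\mathbb T$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. A circular covariate is coded by a coordinate in $[0,1)$. Throughout, $X$ has an unknown density $q$ with $K^{-1}\le q\le K$, where $K\ge1$ is given. We write $f_x$ for the conditional density of $\Phi$ given $X=x$.

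Our leading example is the generalized Batschelet density (Ameijeiras-Alonso et al., 2022),

$$f_x(m(x)+u)\propto\exp\{c(x)\cos\vartheta(u)\},\qquad \vartheta(u)=\begin{cases}u+p_L\sin u,&-\pi\le u<0,\\ u+p_R\sin u,&0\le u<\pi.\end{cases}\tag{1}$$

Here $m$ is the modal direction, $c$ is the concentration, and $p_L,p_R\in[-1,1]$ control the peakedness. The von Mises density corresponds to $p_L=p_R=0$.

For $0\le a<\pi$, the null hypothesis $\mathcal H_0(a)$ consists of the laws for which there is a direction $\theta^*$ with the following property. For almost every $x$ there is $u_x\in[a,2\pi-a]$ such that

$$u\mapsto f_x(\theta^*+u)\ \text{ is nonincreasing on }(0,u_x)\text{ and nondecreasing on }(u_x,2\pi).\tag{2}$$

Thus $\theta^*$ is a common mode, and each antimode is at distance at least $a$ from it. No smoothness in $x$ or $u$, and no bound on $f_x$, is imposed. The class $\mathcal H_0(0)$ expresses unimodality alone. Model (1) with constant $m$ belongs to every $\mathcal H_0(a)$.

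Let $|\cdot|_\circ$ be the geodesic distance to $0$, and let $\|\cdot\|_2$ be the Lebesgue $L^2$ norm. We measure the effect of the covariates by

$$\Delta(m)=\min_{\theta\in\mathbb T}\big\|\,|m-\theta|_\circ\big\|_2 .$$

Fix $\alpha\in(0,1/2)$. The *minimax separation* $\varepsilon_n^*(\mathcal P)$ of a class $\mathcal P$ is the infimum of the $\varepsilon$ for which some test, possibly randomized, has level $\alpha$ on $\mathcal H_0(a)$ and power at least $1-\alpha$ at every member of $\mathcal P$ with $\Delta(m)\ge\varepsilon$.

### 2.1 | Inference for means

No-effect tests for the mean direction were proposed by Alonso-Pena et al. (2021). For Euclidean mean regression, the classical separation rate is $n^{-2s/(4s+d)}$ (Guerre & Lavergne, 2002; Ingster & Suslina, 2003). From that theory we take random-sign priors and the use of histograms at every order of smoothness (see also Arias-Castro et al., 2018).

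For fixed $\theta^*$, condition (2) implies conditional moment inequalities, which may be integrated against nonnegative weights (Andrews & Shi, 2013). Learning weights on a separate subsample is the approach of Lundborg et al. (2024) for conditional means. Lower bounds by moment matching for nonsmooth functionals and cone hypotheses appear in Lepski et al. (1999) and Juditsky and Nemirovski (2002).

### 2.2 | Inference for modes

The rate $n^{-1/5}$ for the mode of one density goes back to Has'minskii (1979). Finite-sample inference from local monotonicity is developed, without covariates, by Dümbgen and Walther (2008), Paul and Kuchibhotla (2025), and Wang and Ramdas (2026). Our comparison of adjacent arcs is of this kind.

With covariates, Chen et al. (2016) and Zhang et al. (2023) give asymptotic inference under smoothness of the conditional distribution, and Alonso-Pena and Crujeiras (2023) estimate circular conditional modes. We know of no earlier separation rate for a hypothesis such as (2).

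## 3 | TESTS FOR THE MODAL DIRECTION

Let $a>0$. Choose a bandwidth $\delta$ with $2\pi/\delta$ an integer, and let $\Theta_\delta\subset\mathbb T$ be the grid of multiples of $\delta$. Each procedure tries to *exclude* each $\theta\in\Theta_\delta$, and rejects if all are excluded. If $4\delta>a$, it accepts.

Put $\kappa=\mathbb I_{(\delta,2\delta]}-\mathbb I_{(2\delta,3\delta]}$. The descents of $f_x$ on the two sides of $\theta$ are

$$S_\pm(x)=\delta^{-2}\,\mathbb E[\kappa(\pm(\Phi-\theta))\mid X=x].$$

Under (2), both are nonnegative whenever $|\theta-\theta^*|_\circ\le\delta$.

Divide $[0,1]^d$ into $D$ cubes $Q_j$ of side $1/\lceil\delta^{-1/s}\rceil$. Take three disjoint subsamples with independent Poisson$(n/6)$ sizes, and accept if these sizes add up to more than $n$. Let $\lambda=n/(6D)$. From the first subsample compute

$$\hat S_{j\pm}=\frac1{\lambda\delta^2}\sum_{X_i\in Q_j}\kappa(\pm(\Phi_i-\theta)),\qquad \hat v_{j\pm}=\frac1{\lambda^2\delta^4}\sum_{X_i\in Q_j}\kappa^2(\pm(\Phi_i-\theta)).$$

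Our statistics are averages of products. Given factors $A_{j1},\ldots,A_{jk}$ in each cube, with variance bounds $v_{j1},\ldots,v_{jk}$, define

$$T=\frac1D\sum_j\prod_{l}A_{jl},\qquad \hat\sigma^2=\frac1{D^2}\sum_j\sum_{l}v_{jl}\prod_{i\ne l}(A_{ji}^2+v_{ji}),\qquad U[A_1,\ldots,A_k]=T+t_\alpha\hat\sigma,\tag{3}$$

where $t_\alpha=50/\alpha$. The variance bound attached to $\hat S_{j\pm}$ is always $\hat v_{j\pm}$.

**The quadratic test** excludes $\theta$ when

$$U[\hat S_+,\hat S_-]<0.\tag{4}$$

If the mode has moved away from $\theta$, in either direction, one descent is positive and the other is negative. Their product therefore accumulates evidence over the cubes, although the direction of the move is unknown.

**The cubic test** also uses a score $\Psi:\mathbb T\to[-1,1]$ whose conditional mean indicates the direction of the move. Compute $\hat\mu_j=\lambda^{-1}\sum_{X_i\in Q_j}\Psi(\Phi_i)$ from the second subsample, and $\hat\mu_j'$ likewise from the third. Their variances are at most $v=K/\lambda$. For a constant $M_1\ge1$, let

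$$\tau=M_1\delta,\qquad R=\tau+v/\tau,\qquad [z]=\max\{-R,\min(z,R)\}.$$

Every factor built from $\hat\mu_j$ or $\hat\mu_j'$ is given the variance bound $v$. For a working score $\psi$, the test excludes $\theta$ when

$$\sum_\pm\left\{\frac1{4\tau}\,U\big[\tau\pm[\hat\mu],\ \tau\pm[\hat\mu'],\ \hat S_\pm\big]+U\big[(\pm\hat\mu-R)_+,\ \hat S_\pm\big]\right\}<0\tag{5}$$

for at least one of the four scores

$$\Psi=\psi(\cdot-\theta),\qquad \Psi=-\psi(\cdot-\theta-\pi),\qquad \Psi=1,\qquad \Psi=-1.\tag{6}$$

The weight multiplying $\hat S_{j\pm}$ in the first term of (5) may be negative. Its expectation is a square whatever the true law, and this suffices for validity.

## 4 | THEORETICAL RESULTS

### 4.1 | Unimodality alone

For a continuous unimodal density $f_x$, define the arc

$$I_x=\{\theta\in\mathbb T:\ f_x(\theta)\ge\max f_x-\min f_x\}.$$

**Theorem 1.** *Let $P$ be a law with continuous unimodal conditional densities.*

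*(i) If some direction belongs to $I_x$ for almost every $x$, then, for every $n$, every test of level $\alpha$ on $\mathcal H_0(0)$ has power at most $\alpha$ at $P$.*

*(ii) There is a single sequence of tests of level $\alpha$ on $\mathcal H_0(0)$ whose power tends to one at every such $P$ not covered by (i).*

**Corollary 1.** *No test of level $\alpha$ on $\mathcal H_0(0)$ has power above $\alpha$ against model (1) with $c(x)\le(\log2)/2$ for all $x$, whatever the function $m$. The same holds for a von Mises model with constant $c>(\log2)/2$ if $m$ stays within*

$$\arccos\{1+c^{-1}\log(1-e^{-2c})\}$$

*of a fixed direction.*

*Remark 1.* This angle exceeds $31^\circ$ for $c=1$ and $85^\circ$ for $c=1/2$. Hiding a mixture in a rapidly varying function of $x$ is a known device (Barber, 2020; Shah & Peters, 2020). What is particular to the circle is that mixing can move the mode. It does so through densities whose antimode is next to their mode, which is why we take $a>0$ from now on.

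### 4.2 | Assumptions on the alternatives

The following conditions are used only for power. Fix $s,L,B>0$ and $0<b\le1$.

**C1.** The function $m$ has a real-valued version whose partial derivatives of orders $1,\ldots,k=\lceil s\rceil-1$ are bounded by $L$. Its derivatives of order $k$ (or $m$ itself, if $k=0$) are $(s-k)$-Hölder with constant $L$.

**C2.** For every $x$, the derivative $f_x'$ is $B$-Lipschitz, and $f_x'(\phi)/\sin(m(x)-\phi)\ge b$ wherever the denominator is nonzero.

**C3.** For a given measurable $\psi:\mathbb T\to[-1,1]$, all $x$, and all $0<|t|\le b$,

$$t^{-1}\,\mathbb E[\psi(\Phi-m(x)+t)\mid X=x]\ge b.$$

Condition (C2) requires a nondegenerate mode and an opposite nondegenerate antimode. The shape may otherwise vary arbitrarily with $x$. For suitable $b$ and $B$, it holds for (1) when $c$, $p_L$ and $p_R$ are measurable functions of $x$ with values in compact subsets of $(0,\infty)$ and $(-1,1)$.

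Condition (C3) describes a correct working model. Under (C2), it holds with $\psi=\sin$ whenever each $f_x$ is symmetric about its mode. It also holds for (1), with $\psi=\tfrac12\vartheta'\sin\vartheta$, when $p_L,p_R$ are given constants, as in the theory of Ameijeiras-Alonso and Gijbels (2026). Appendix A verifies these statements.

Let $\mathcal A$ be the class of laws satisfying (C1)–(C2), and let $\mathcal A_\psi$ be the subclass that also satisfies (C3). Let $\mathcal V$ be the class of von Mises regressions with $c\equiv1$, uniform design, and $m$ satisfying (C1). We take $b$ below, and $B$ above, suitable absolute constants. In particular, $\mathcal V\subset\mathcal A_{\sin}$.

### 4.3 | Separation rates

The relations $\lesssim$, $\gtrsim$ and $\asymp$ hold for all large $n$, with constants depending only on $\alpha,a,d,s,L,K,b,B$.

**Theorem 2.** *Let $0<a<\pi$. The quadratic test has level $\alpha$ on $\mathcal H_0(a)$ for every $n$. Moreover,*

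$$\varepsilon_n^*(\mathcal A)\asymp n^{-2s/(10s+d)},$$

*and the quadratic test with $\delta\asymp n^{-2s/(10s+d)}$ attains this rate.*

*Remark 2.* The lower bound is proved with a single null law for each $n$, so the size of $\mathcal H_0(a)$ costs nothing here. The same construction shows that $m$ cannot be estimated over $\mathcal A$ faster than $n^{-s/(5s+d)}$. The test thus detects effects that are too small to be estimated.

The main result describes what a working model adds. Define

$$r_n=\begin{cases}n^{-1/5},&d\le3s,\\ n^{-3s/(9s+2d)},&3s<d<12s,\\ n^{-2s/(10s+d)},&d\ge12s.\end{cases}$$

**Theorem 3.** *Let $0<a<\pi$. Consider the test that rejects when either the quadratic test of Theorem 2 or the cubic test with $\delta\asymp r_n$ rejects.*

*(i) For every $\psi$ and every $n$, it has level $\alpha$ on $\mathcal H_0(a)$.*

*(ii) If the constants $M_1$ and $M$ are large enough, then for all large $n$ it has power at least $1-\alpha$ at every member of $\mathcal A_\psi$ with $\Delta(m)\ge Mr_n$. Hence $\varepsilon_n^*(\mathcal A_\psi)\lesssim r_n$.*

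*(iii) If $d<12s$, then $\varepsilon_n^*(\mathcal V)\gtrsim r_n$. If $d\ge12s$, then $\varepsilon_n^*(\mathcal V)\gtrsim r_n(\log n)^{-4s/(10s+d)}$.*

*Remark 3.* The first change of regime occurs where the usual regression rate $n^{-s/(2s+d)}$ equals $n^{-1/5}$. Up to that point, the working model tells on which side of $\theta$ the mode lies in each cube, and the cubes can be pooled. Beyond it, the side is nearly undetermined in each cube, but (5) still exploits the weak indication that remains. From $d=12s$ on, the descent on the opposite side is as useful as the working model, up to logarithms.

## 5 | PRACTICAL CONSIDERATIONS

### 5.1 | Regarding a fitted model

The critical value in (3) is conservative. A simpler test is available when a pilot estimate $\hat m$ has been computed from independent data, for instance by local likelihood with estimated peakedness. Put $\hat g=\sin(\hat m-\theta)$, with positive and negative parts $\hat g_+$ and $\hat g_-$, and let

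$$Z_i=\hat g_+(X_i)\,\kappa(\Phi_i-\theta)+\hat g_-(X_i)\,\kappa(\theta-\Phi_i).$$

Exclude $\theta$ when

$$\sum_{i=1}^nZ_i<-\Big\{2\log(1/\alpha)\sum_{i=1}^nZ_i^2\Big\}^{1/2}.\tag{7}$$

**Proposition 1.** *Let $0<a<\pi$. For every $\hat m$ and every $n$, this test has level $\alpha$ on $\mathcal H_0(a)$. Let $\delta\asymp n^{-1/5}$. There is a constant $M$ such that, for all large $n$ and conditionally on $\hat m$, its power is at least $1-\alpha$ at every member of $\mathcal A$ with*

$$\Delta(m)\ge M\big(n^{-1/5}+\big\|\,|\hat m-m|_\circ\big\|_2\big).$$

A misspecified pilot can thus cost power, but cannot raise the probability of a false rejection above $\alpha$.

### 5.2 | Regarding other hypotheses

The null hypothesis involves no smoothness. Any of the tests can therefore be applied to $\Phi_i-m_0(X_i)$, for a given measurable $m_0$. The functions $m_0$ that are not rejected form a confidence set for the modal direction up to rotation. Its coverage is at least $1-\alpha$ whenever the conditional densities are unimodal with antimodes at distance at least $a$ from their modes.

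## 6 | DISCUSSION

An effect on the modal direction can be separated from arbitrary effects on concentration and asymmetry once the antimode is kept away from the mode. Theorem 1 shows that unimodality alone does not suffice. Theorems 2 and 3 give the attainable precision, with and without a working model.

Some questions remain. Theorem 3 leaves a logarithmic gap for $d\ge12s$. Its lower bound is proved for the von Mises model, and not separately for each asymmetric member of (1). The tests of Section 3 are tuned with $s$, and we have not studied adaptation or numerical performance. Finally, bounds on the derivatives of the null densities would define a smaller hypothesis, for which faster rates may be possible.

## APPENDIX A. FURTHER DETAILS ON THE NOTATION AND ASSUMPTIONS

Write $\gamma=d/s$. For a direction $\theta$, put

$$g=\sin(m-\theta),\qquad \rho=\rho_\theta=\|g\|_2,\qquad F(x)=f_x'(\theta).$$

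For a function $w$ on $[0,1]^d$, put $\bar w_j=D\int_{Q_j}wq$. Then $\mathbb E\hat S_{j\pm}=\bar S_{j\pm}$.

Under (C2), $f_x'$ vanishes at $m(x)$ and $m(x)+\pi$. Hence the densities $f_x$ are uniformly bounded, and

$$F=kg\ \text{ for a function }k\text{ with }b\le k\le2B,\qquad |S_\pm\pm F|\le3B\delta.\tag{A1}$$

The second relation holds because $\mp S_\pm(x)$ is a weighted average of $f_x'$ over $\theta\pm[\delta,3\delta]$. Under (C2)–(C3), the expectation in (C3) is Lipschitz in $t$ and vanishes at $0$. The ratio in (C3) is therefore also bounded above.

For model (1), write $f(u)=f_x(m(x)+u)$ and $\psi=\frac12\vartheta'\sin\vartheta$, so that $f'=-2c\psi f$. The function $\psi$ is smooth on each half circle and vanishes at $0$ and $\pi$, so it is Lipschitz. The map $\vartheta$ is a bi-Lipschitz bijection of each half circle, so $\sin\vartheta(u)/\sin u$ is bounded away from zero. This gives (C2).

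The function $t\mapsto\int\psi(u)f(u-t)\,du$ vanishes at $0$ because $\int f'=0$. Its derivative is Lipschitz and equals $2c\int\psi^2f>0$ at $0$. This gives (C3).

If $f_x$ is symmetric and satisfies (C2), integration by parts gives $\mathbb E[\cos(\Phi-m(x))\mid X=x]\ge\pi b$. Condition (C3) with $\psi=\sin$ follows, since $t^{-1}\sin t\ge1/2$ for $0<|t|\le1$.

## APPENDIX B. PROOFS OF THE THEORETICAL RESULTS

### B1 Proof of Theorem 1 and Corollary 1

*Part (i).* Rotate so that $0\in I_x$ for almost every $x$. Let $V_x^+(u)$ and $V_x^-(u)$ be the positive and negative variations of $f_x$ on $[0,u]$. By unimodality,

$$V_x^-(2\pi)=\max f_x-\min f_x\le f_x(0).$$

Hence $f_x=\{f_x(0)-V_x^-\}+V_x^+$ is a sum of two nonnegative functions on $(0,2\pi)$, the first nonincreasing and the second nondecreasing. After normalization,

$$f_x=w(x)f_x^{(1)}+\{1-w(x)\}f_x^{(2)},$$

where both densities satisfy (2) with $\theta^*=0$ and $a=0$. A component of weight zero is taken to be uniform.

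Divide $[0,1]^d$ into $N$ equal cubes and attach independent uniform variables on $[0,1]$ to them. At $x$, use $f_x^{(1)}$ if the variable of its cube is at most $w(x)$, and $f_x^{(2)}$ otherwise. With the design density of $P$, every realization belongs to $\mathcal H_0(0)$.

Given covariates that lie in distinct cubes, the responses under this random law are independent with densities $f_{X_i}$. Two covariates share a cube with probability at most $n^2K/N$. The power at $P$ is therefore at most $\alpha+n^2K/N$. Let $N\to\infty$.

*Part (ii).* Products of a box and an arc form a Vapnik–Chervonenkis class. Let $\|\cdot\|_{\mathcal C}$ be the supremum over this class, and let $P_n$ be the empirical law. There are $\beta_n\to0$ such that $\Pr(\|P_n-P\|_{\mathcal C}>\beta_n)\le\alpha$ under every $P$. Reject when $\inf_{P_0\in\mathcal H_0(0)}\|P_n-P_0\|_{\mathcal C}>\beta_n$. This test has level $\alpha$, and it is consistent at every $P$ at positive distance from $\mathcal H_0(0)$.

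Let $J_1,J_2,J_3$ be disjoint closed arcs of equal length in $\mathbb T\setminus\{\theta\}$, with $J_2$ between the other two. If $P_0$ satisfies (2) with $\theta^*=\theta$, then for every box $Q$,

$$P_0(Q\times J_2)\le P_0(Q\times J_1)+P_0(Q\times J_3).\tag{B1}$$

Indeed, at almost every point of $J_2$ the density is at most its value at the corresponding point of $J_1$ or of $J_3$.

If $\theta\notin I_x$, then $\max f_x>f_x(\theta)+\min f_x$. Take short arcs with rational endpoints: $J_2$ near a maximum of $f_x$, $J_3$ near a minimum, and $J_1$ near $\theta$, on the side that puts $J_2$ in the middle. By continuity, $\int_{J_2}f_x>\int_{J_1}f_x+\int_{J_3}f_x$.

Suppose that (i) does not apply. For each $\theta$, one of the countably many triples then gives this strict inequality on a set of $x$ of positive measure. By Lebesgue differentiation, $P$ violates (B1) for some box. The same triple is admissible for all directions near $\theta$. By compactness, finitely many violated inequalities cover all directions, so $P$ is at positive distance from $\mathcal H_0(0)$.

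For Corollary 1, note that $\max f_x/\min f_x=e^{2c(x)}$ in (1), and that $I_x=\mathbb T$ when this ratio is at most $2$. For the von Mises density, $\theta\in I_x$ means $e^{c\cos(\theta-m(x))}\ge e^c-e^{-c}$. ∎

### B2 Two lemmas

**Lemma 1.** *In (3), suppose that all the $A_{jl}$ are independent, with variances at most the constants $v_{jl}$. Then $\Pr(T+t\hat\sigma<\mathbb ET)\le2^{k-1}/t$ for every $t>0$.*

*Proof.* By independence and telescoping,

$$\operatorname{Var}\Big(\prod_lA_{jl}\Big)\le\sum_l\operatorname{Var}(A_{jl})\prod_{i\ne l}\mathbb EA_{ji}^2.\tag{B2}$$

Write $\hat\sigma^2=\sum_{j,l}\hat V_{jl}$. Define $V=\sum_{j,l}V_{jl}$ by replacing each factor by its mean. Then $\operatorname{Var}T\le V$, and we may assume $V>0$.

For a factor $A$ with variance bound $v>0$,

$$\frac{(\mathbb EA)^2+v}{A^2+v}\le2+\frac{2(A-\mathbb EA)^2}{v},$$

and the right side has mean at most $4$. A factor with $v=0$ is constant. Thus $\mathbb E(V_{jl}/\hat V_{jl})\le4^{k-1}$ whenever $V_{jl}>0$.

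Jensen's inequality with weights $V_{jl}/V$ gives $\mathbb E(V/\hat\sigma^2)\le4^{k-1}$. By the Cauchy–Schwarz inequality, $\mathbb E(|T-\mathbb ET|/\hat\sigma)\le2^{k-1}$. Markov's inequality completes the proof. ∎

**Lemma 2.** *Assume (C1), and let $\theta_0$ attain the minimum in $\Delta=\Delta(m)$.*

*(i) For all $\theta$, $\rho_\theta\gtrsim\Delta$. If $\Delta\ge\delta$, then $\sum_{\theta\in\Theta_\delta}(\delta/\rho_\theta)^2\lesssim\delta/\Delta$. Also, $\sup_x|m(x)-\theta_0|_\circ\to0$ as $\Delta\to0$, uniformly in $m$.*

*(ii) Let $k,k'$ be measurable functions with values in a fixed compact subset of $(0,\infty)$. If $\rho/\delta$ exceeds a large enough constant, then $D^{-1}\sum_j\overline{(kg)}_j\,\overline{(k'g)}_j\gtrsim\rho^2$.*

*Proof.* (i) The functions $g$ and $|m-\theta_0|_\circ$ form equicontinuous families, so their suprema are small when their $L^2$ norms are small. This proves the last claim.

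If $\rho_\theta$ is below a suitable constant, then $|g|\le1/2$ everywhere. By connectedness, $m-\theta$ stays within $\pi/6$ of one multiple of $\pi$, and so $\rho_\theta\ge2\Delta/\pi$. Otherwise $\rho_\theta\gtrsim1\ge\Delta/\pi$.

Moreover, $|\sin(\theta-\theta_0)|\le\rho_\theta+\rho_{\theta_0}\le\rho_\theta+\Delta\lesssim\rho_\theta$. The sum is thus at most a constant times $\sum_{i\ge0}(\Delta/\delta+i)^{-2}\lesssim\delta/\Delta$.

(ii) The functions $g$ have uniformly bounded $s$-Hölder norms. Let $\Pi$ denote Lebesgue averaging over the cubes $Q_j$. If $s\le1$, then $\|g-\Pi g\|_2\lesssim\delta$.

If $s>1$, take cubes of side $t\asymp\rho^{1/s}$. On each, $g$ is within $O(t^s)$ of a Taylor polynomial, and $\nabla g$ is within $O(t^{s-1})$ of its gradient. Equivalence of norms on polynomials gives

$$\|\nabla g\|_2\lesssim\rho/t+t^{s-1}\lesssim\rho^{1-1/s}.$$

Poincaré's inequality on the $Q_j$ then gives $\|g-\Pi g\|_2\lesssim\rho(\delta/\rho)^{1/s}$.

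In both cases, $\|g-\Pi g\|_2/\rho$ is small when $\rho/\delta$ is large. The claim follows by inserting

$$\Pi(qkg)=\Pi(qk)\,\Pi g+\Pi\{qk(g-\Pi g)\},$$

and the same identity for $k'$, into $\int\Pi(qkg)\,\Pi(qk'g)$. ∎

### B3 Proof of the level and of the upper bounds in Theorems 2 and 3

The three Poisson sizes add up to more than $n$ with probability at most $2/n$, and the tests then accept. We may therefore analyze three independent Poisson samples.

*Level.* Under $\mathcal H_0(a)$, fix $\theta\in\Theta_\delta$ within $\delta$ of $\theta^*$. Rejection requires this $\theta$ to be excluded.

Condition on all the $\hat v_{j\pm}$, that is, on the counts in the two windows of each cube. The $\hat S_{j\pm}$ are then independent, rescaled sums of independent signs. They have nonnegative means by (2), and variances at most $\hat v_{j\pm}$.

The other factors are $1$-Lipschitz functions of $\hat\mu_j$ or $\hat\mu_j'$, so their variances are at most $v$. Since $\hat\mu_j$ and $\hat\mu_j'$ are i.i.d., every $T$ in (4) and (5) has nonnegative conditional mean.

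By Lemma 1, (4) has probability at most $2/t_\alpha$, and (5) has probability at most $12/t_\alpha$ for each of the four scores. The total is $50/t_\alpha=\alpha$.

*A bound for the power.* We now work unconditionally, under (C1)–(C2). The Poisson variance formula gives

$$\operatorname{Var}\hat S_{j\pm}=\mathbb E\hat v_{j\pm}\lesssim\nu:=(\lambda\delta^3)^{-1},\qquad \nu/D\asymp(n\delta^3)^{-1},\qquad D\asymp\delta^{-\gamma}.$$

By (B2), $\operatorname{Var}T\le\mathbb E\hat\sigma^2$ for each of our statistics.

Absorb the factor $1/(4\tau)$ of (5) into $T$ and $\hat\sigma$. Suppose that the sums over the terms of (4), or of (5), satisfy

$$-\sum\mathbb ET\gtrsim\rho^2,\qquad \sum\mathbb E\hat\sigma^2\lesssim\delta^2\rho^2.\tag{B3}$$

By the inequalities of Chebyshev and Markov, $\theta$ then fails to be excluded with probability $O(\delta^2/\rho_\theta^2)$. If $\Delta\ge M\delta$, Lemma 2(i) bounds the sum of these probabilities by $O(1/M)$, and gives $\rho_\theta\gtrsim M\delta$ for all $\theta$. It therefore suffices to verify (B3) when $\rho/\delta$ is large. In that case, (A1) gives $D^{-1}\sum_j\bar S_{j\pm}^2\lesssim\rho^2$.

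*The quadratic test.* By (A1) and Lemma 2(ii),

$$-\mathbb ET\ge\frac1D\sum_j\bar F_j^2-O(\delta\rho+\delta^2)\gtrsim\rho^2.$$

Moreover, for $\delta\asymp n^{-2/(10+\gamma)}$,

$$\mathbb E\hat\sigma^2\lesssim\frac{\nu(\nu+\rho^2)}D\asymp\frac{\delta^4}{n^2\delta^{10+\gamma}}+\frac{\delta^2\rho^2}{n\delta^5}\lesssim\delta^2\rho^2 .$$

This proves the upper bound of Theorem 2, and Theorem 3(ii) for $\gamma\ge12$.

*The cubic test: choice of score.* Let $\gamma<12$ and assume (C3). The quadratic test deals with all alternatives whose $\Delta$ exceeds a large multiple of $n^{-2/(10+\gamma)}$. For the others, Lemma 2(i) gives $\sup_x|m(x)-\theta_0|_\circ\le b/4$ when $n$ is large.

For each $\theta$, one of the scores (6) then satisfies

$$\mathbb E[\Psi(\Phi)\mid X=x]=k'(x)g(x),\qquad k'\asymp1 .$$

If $\theta$ is within $b/2$ of $\theta_0$, the first score does, by (C3). If $\theta+\pi$ is within $b/2$ of $\theta_0$, the second does. Otherwise $g$ has constant sign and $|g|\ge\sin(b/4)$, so one of the constant scores does.

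Fix that score and write $\mu_j=\mathbb E\hat\mu_j=\overline{(k'g)}_j$. Then $D^{-1}\sum_j\mu_j^2\lesssim\rho^2$.

*The cubic test: mean.* The expected weight of $\hat S_{j\pm}$ in (5) is

$$w_{j\pm}=\frac{\{\tau\pm\mathbb E([\hat\mu_j])\}^2}{4\tau}+\mathbb E(\pm\hat\mu_j-R)_+\ge0,$$

and $w_{j+}-w_{j-}=\mu_j$. Since $(z-R)_+\le z^2/(4R)$ and $R\ge v/\tau$,

$$\mathbb E(|\hat\mu_j|-R)_+\le|\mu_j|+\tau/4,\qquad |\mathbb E([\hat\mu_j])|\le2|\mu_j|+\tau/4 .$$

Hence $w_{j+}+w_{j-}\lesssim\tau+\mu_j^2/\tau$. For $\rho\ge\tau$, (A1) yields

$$-\sum\mathbb ET\ge\frac1D\sum_j\mu_j\bar F_j-O\{\delta(\tau+\rho^2/\tau)\}\ge\frac1D\sum_j\mu_j\bar F_j-O(\rho^2/M_1),$$

with constants that do not depend on $M_1$. By Lemma 2(ii), the first part of (B3) holds once $M_1$ is fixed large enough.

*The cubic test: variance.* Put $W_j=\tau R+\min(R^2,\mu_j^2)$. Since $\tau R=\tau^2+v$,

$$\mathbb E(\tau\pm[\hat\mu_j])^2+v\lesssim W_j,\qquad v\le W_j\le2R^2,\qquad W_j^2\le2R^2(\tau^2+\mu_j^2).$$

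Using also $v\lesssim\nu$, each term of (5) with three factors satisfies

$$\mathbb E\hat\sigma^2\lesssim\frac1{D^2\tau^2}\sum_j\big(\nu W_j^2+vW_j\bar S_{j\pm}^2\big)\lesssim\frac{\nu R^2\rho^2}{D\tau^2}.$$

Each term with two factors has $\mathbb E\hat\sigma^2\lesssim\nu(\rho^2+v)/D$. This obeys the same bound, because $v\le R^2$ and $\tau\le\min(\rho,R)$.

Finally, $R/\tau\lesssim1+(\lambda\delta^2)^{-1}$ and $\lambda\asymp n\delta^\gamma$, so

$$\sum\mathbb E\hat\sigma^2\lesssim\delta^2\rho^2\left\{\frac1{n\delta^5}+\frac1{n^3\delta^{9+2\gamma}}\right\}.$$

For $\gamma<12$ we have $r_n=\max\{n^{-1/5},n^{-3/(9+2\gamma)}\}$, so the bracket is bounded. This proves (B3) and Theorem 3(ii). ∎

### B4 Proof of the lower bound in Theorem 2

We begin with a setting shared by all the lower bounds. The design is uniform, and $f$ is the von Mises density with mode $0$ and concentration $1$.

Let $\varphi\not\equiv0$ be smooth and supported in $[1/4,3/4]^d$, with $0\le\varphi\le1$. For small $\varepsilon$, divide $[0,1]^d$ into $D\asymp\varepsilon^{-\gamma}$ cubes $Q_j=x_j+h[0,1]^d$. On $Q_j$, put $r=r(x)=\varepsilon\varphi\{(x-x_j)/h\}$.

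If $h/\varepsilon^{1/s}$ is large enough, every function $m=\pm r$, with a separate sign in each cube, satisfies (C1). Such an $m$ vanishes on at least half of the domain, so $\Delta(m)\gtrsim\|m\|_2\gtrsim\varepsilon$.

We may use a Poisson$(2n)$ sample size, which is below $n$ with probability at most $2/n$. The cubes are then independent, with mean counts $\lambda=2n/D$. It suffices to find mixtures of null laws and of alternatives, independent across cubes, whose $\chi^2$ divergence per cube is at most a small constant times $1/D$. Their total variation distance is then as small as we wish.

Let $e_r$ be densities bounded away from zero. For functions $w_r,w_r'$ with zero integral over $\mathbb T$, define

$$\langle w,w'\rangle=D\int_{Q_j}\int_{\mathbb T}\frac{w_rw_r'}{e_r}\,d\phi\,dx,\qquad \|w\|^2=\langle w,w\rangle .$$

In one cube, the likelihood ratio of $e+w$ to $e$ is $\Lambda_w=\prod(1+w/e)$, the product running over its $N$ observations. Under $e$, for $y\ge1$,

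$$\mathbb E\big(y^N\Lambda_w\Lambda_{w'}\big)=\exp\{\lambda(y-1)+\lambda y\langle w,w'\rangle\}.\tag{B4}$$

For Theorem 2, take a smooth even function $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and has $|\zeta'|\le2$. For $|r|\le\varepsilon$, put

$$\Gamma_r(\phi)=\phi-r\,\zeta\{\sin\phi/(4\varepsilon)\}.$$

This is a diffeomorphism of $\mathbb T$, with derivative in $[1/2,3/2]$, which sends $r$ to $0$ and $r+\pi$ to $\pi$. Let $f^{[r]}$ be $f\circ\Gamma_r$ plus the constant that makes it a density.

The map $\Gamma_r$ differs from the identity only on a set of length $O(\varepsilon)$. On that set, $|f'\circ\Gamma_r|\lesssim\varepsilon$ and $|\Gamma_r''|\lesssim1/\varepsilon$. Hence $f^{[r]}$ satisfies (C2) with mode $r$ and absolute constants, and $\int(f^{[r]}-f)^2\lesssim\varepsilon^5$.

For $r\ge0$, write $f^{[\pm r]}=e_r\pm o_r$. The density $e_r$ is even. It decreases on $[r,\pi-r]$, where both $f^{[\pm r]}$ do. It is concave on $[-r,r]$ and convex on $[\pi-r,\pi+r]$, where $f^{[\pm r]}$ are translates of $f$ up to a constant. So $e_r$ is nonincreasing on $(0,\pi)$, and $x\mapsto e_{r(x)}$ defines a member of $\mathcal H_0(a)$.

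Choose the signs independently and uniformly. By (B4), the divergence per cube is $\cosh(\lambda\|o\|^2)-1$. Since $\|o\|^2\lesssim\varepsilon^5$ and $D\lambda^2\varepsilon^{10}\asymp n^2\varepsilon^{10+\gamma}$, we may take for $\varepsilon$ a small multiple of $n^{-2/(10+\gamma)}$. This proves Theorem 2.

Changing one sign changes the law of the sample by a squared Hellinger distance $O(\lambda\varepsilon^5)$. Assouad's lemma, with $\varepsilon$ a small multiple of $n^{-1/(5+\gamma)}$, gives the estimation bound of Remark 2. ∎

### B5 Proof of the lower bounds in Theorem 3

We keep the setting of Section B4. The alternatives now have conditional densities $f(\cdot\mp r)$, so they belong to $\mathcal V$.

Let $\gamma\le3$, and take all signs positive. Replace $f(\cdot-r)$ by $\min\{f(\cdot-r),f(r)\}$ plus a normalizing constant. The new density is flat on $[0,2r]$ and satisfies (2) with $\theta^*=0$. Its divergence from $f(\cdot-r)$ is $O(\varepsilon^5)$. Taking for $\varepsilon$ a small multiple of $n^{-1/5}$ proves the bound.

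For $\gamma>3$, the null law has to imitate random shifts of the whole density while keeping its mode at $0$. It does so with rare cubes in which a large shift of the bulk is paired with a narrow peak at $0$.

**Lemma 3.** *Let $\varepsilon$ be small enough, let $4\varepsilon^{3/2}\le\omega\le\log^{-2}(1/\varepsilon)$, and let $\lambda\le\varepsilon/\omega^2$. In one cube, there is a mixture of conditional laws satisfying (2) with $\theta^*=0$ whose $\chi^2$ divergence from the equal mixture of the two alternatives is $O(\lambda^2\varepsilon^{10}/\omega^2)$.*

*Proof.* **Step 1: a random amplitude.** Put $J=\lfloor\log_2(\omega^{2/3}/\varepsilon)\rfloor\ge1$, and let $p_j=\omega j^22^{-5j}$ for $1\le j\le J$. Then

$$\varepsilon2^J\asymp\omega^{2/3},\qquad \omega J^2\lesssim1,\qquad \sum_jp_j2^{4j}\le6\omega.\tag{B5}$$

Let $\xi$ be symmetric, with $|\xi|=2^j$ with probability $p_j$, and $|\xi|=\xi_0$ otherwise. Choose $\xi_0$ so that $\mathbb E\xi^2=1$. Then $1-O(\omega)\le\xi_0\le1$.

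We need a nonnegative substitute for $1-z\xi$, $z>0$. For $z\le1/2$, put $\varsigma(z)=\mathbb E(\xi^2\,\mathbb I\{2z|\xi|\le1\})$. By (B5), $0\le1-\varsigma(z)\le24\omega z^2\le1/2$. For $1/2<z\le2^J$, let $j(z)$ be the least $j\ge1$ with $z\le2^j$. Define

$$H(z,\xi)=\begin{cases}1-z\xi\,\mathbb I\{2z|\xi|\le1\}/\varsigma(z),&0<z\le1/2,\\[2pt] p_{j(z)}^{-1}\big(1-z\xi4^{-j(z)}\big)\,\mathbb I\{|\xi|=2^{j(z)}\},&1/2<z\le2^J,\\[2pt] 1,&z>2^J.\end{cases}$$

Then $H\ge0$ and $\mathbb EH=1$ for all $z$, and $\mathbb E(\xi H)=-z$ for $z\le2^J$. Thus $G=H-1+z\xi$ satisfies

$$\mathbb EG(z,\xi)=0,\qquad \mathbb E\{\xi G(z,\xi)\}=z\,\mathbb I\{z>2^J\}.\tag{B6}$$

Call $|\xi|=\xi_0$ level $j=0$, and $|\xi|=2^j$ level $j$. At level $j$, inspection of the three cases gives

$$|G(z,\xi)|\lesssim2^jz\,\mathbb I\{z>2^{-j-1}\}+2^jz^3\,\mathbb I\{z\le2^{-j-1}\}+p_j^{-1}\,\mathbb I\{2^{j-2}<z\le2^j\},\tag{B7}$$

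where the last term is absent for $j=0$.

**Step 2: null densities.** Now write $f(\cdot\mp r)=e_r\pm o_r$, with $e_r$ even and $o_r$ odd. The function $f''$ is negative on $[-1/2,1/2]$. Hence, for $0<r\le\varepsilon$ and $0<t\le1/4$,

$$\ell(t):=-e_r'(t)=\frac{f'(r-t)-f'(r+t)}2\asymp t,\qquad o_r'(t)\asymp r,\qquad z(t):=\frac{o_r'(t)}{\ell(t)}\asymp\frac rt .$$

Define

$$\tilde\eta_r(\pm u)=\int_u^{1/4}\ell(t)\,G(z(t),\pm\xi)\,dt,\qquad0<u\le1/4,$$

and let $\tilde\eta_r=0$ elsewhere, and also when $r=0$. Let $\eta_r$ be $\tilde\eta_r$ minus its average over $\mathbb T$. The null density is

$$f_r^0=e_r+\xi o_r+\eta_r,$$

with one draw of $\xi$ for the whole cube.

Minkowski's inequality gives

$$\|\eta_r\|_{L^2(\mathbb T)}\le\|\tilde\eta_r\|_{L^2(\mathbb T)}\le\sum_\pm\int_0^{1/4}\ell(t)\,|G(z(t),\pm\xi)|\,t^{1/2}\,dt .$$

The three terms of (B7) contribute at most constant multiples of $(r2^j)^{5/2}$, $r^{5/2}2^{j/2}$ and $(r2^{-j})^{5/2}/p_j$. Since $p_j2^{5j}=\omega j^2\lesssim1$, we obtain, uniformly in $r$,

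$$\|\tilde\eta_r\|_{L^2(\mathbb T)}\lesssim\begin{cases}\varepsilon^{5/2}&\text{at level }0,\\ \varepsilon^{5/2}2^{-5j/2}/p_j&\text{at level }j\ge1.\end{cases}\tag{B8}$$

By (B5), both bounds are $O(\omega^{2/3})$.

We now check (2). For $0<u<1/4$,

$$-\frac{d}{du}f_r^0(\pm u)=\ell(u)\,H(z(u),\pm\xi)\ge0\quad\text{almost everywhere}.$$

On $[1/4,2\pi-1/4]$, the function $f_r^0-f$ and its first two derivatives are $O(\omega^{2/3})$, which tends to zero with $\varepsilon$. On that interval $f'$ vanishes only at $\pi$, and $f''(\pi)>0$. Hence $f_r^0$ is positive there, and it decreases and then increases, with a turning point close to $\pi$. It is therefore positive everywhere, integrates to one, and satisfies (2) for small $\varepsilon$.

**Step 3: moments.** We use the norm of Section B4, for which $\|o\|\lesssim\varepsilon$. By (B6), $\mathbb E\eta=0$. The second identity in (B6) involves only $t\lesssim r2^{-J}$, where $\ell z\lesssim r$. So Minkowski's inequality gives

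$$\|\mathbb E(\xi\eta)\|\lesssim\varepsilon(\varepsilon2^{-J})^{3/2}\asymp\varepsilon^4/\omega .$$

By (B8),

$$\mathbb E(\xi^2\|\eta\|)\lesssim\varepsilon^{5/2}\sum_{j\ge0}2^{-j/2}\lesssim\varepsilon^{5/2},\qquad \mathbb E\|\eta\|^2\lesssim\varepsilon^5\Big(1+\sum_{j\ge1}\frac1{\omega j^2}\Big)\lesssim\frac{\varepsilon^5}\omega .$$

Also, $2^J\|o\|+\|\eta\|\le R_0$ always, for some $R_0\asymp\omega^{2/3}$.

Let $\xi'$ be a uniform sign, and put

$$\mathsf M_k=\mathbb E(\xi o+\eta)^{\otimes k}-\mathbb E(\xi'o)^{\otimes k}.$$

Then $\mathsf M_1=0$. Since $\mathbb E\xi^2=1$,

$$\|\mathsf M_2\|\le2\|o\|\,\|\mathbb E(\xi\eta)\|+\mathbb E\|\eta\|^2\lesssim\varepsilon^5/\omega .$$

For $k\ge3$, telescoping gives

$$\|(\xi o+\eta)^{\otimes k}-(\xi o)^{\otimes k}\|\le2kR_0^{k-3}\|\eta\|\big(\xi^2\|o\|^2+\|\eta\|^2\big).$$

The odd moments of $\xi$ and $\xi'$ vanish. For even $k\ge4$, (B5) and the bounds on $\xi_0$ give $|\mathbb E\xi^k-1|\,\|o\|^k\lesssim k\omega\varepsilon^4R_0^{k-4}$. Therefore, uniformly in $k\ge3$,

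$$\|\mathsf M_k\|\lesssim k\Big(R_0^{k-3}\varepsilon^{9/2}+R_0^{k-2}\varepsilon^5/\omega+\mathbb I\{k\ge4\}\,R_0^{k-4}\omega\varepsilon^4\Big).\tag{B9}$$

**Step 4: divergence.** Relative to $e$, the alternative mixture has likelihood ratio

$$\tfrac12(\Lambda_o+\Lambda_{-o})\ge\prod(1-o^2/e^2)^{1/2}\ge y^{-N}$$

for some constant $y=1+O(\varepsilon^2)$ with $y\ge1$. Use this bound in the denominator of the $\chi^2$ divergence, apply (B4), and expand the exponential. This gives

$$\chi^2\le\exp\{\lambda(y-1)\}\sum_{k\ge2}\frac{(\lambda y)^k}{k!}\,\|\mathsf M_k\|^2 .$$

The assumptions imply $\lambda\varepsilon^2\le1$ and $\lambda R_0^2\lesssim\varepsilon\omega^{-2/3}\le1$. The bound on $\mathsf M_2$ and (B9) thus yield

$$\chi^2\lesssim\lambda^2\varepsilon^{10}/\omega^2+\lambda^3\varepsilon^9+\lambda^4\omega^2\varepsilon^8 .$$

Since $\lambda\le\varepsilon/\omega^2$, each of the last two terms is at most the first. ∎

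We apply Lemma 3 independently in all cubes. Let $\beta>0$ be a small constant.

If $3<\gamma<12$, take $\varepsilon=\beta n^{-3/(9+2\gamma)}$ and $\omega=(\varepsilon/\lambda)^{1/2}$. For fixed $\beta$, $\omega$ has order $\varepsilon^{2-\gamma/6}$. Since $0<2-\gamma/6<3/2$, the lemma applies for large $n$, and

$$D\chi^2\lesssim D\lambda^3\varepsilon^9\asymp n^3\varepsilon^{9+2\gamma}=\beta^{9+2\gamma}.$$

If $\gamma\ge12$, take $\varepsilon=\beta(n\log^2n)^{-2/(10+\gamma)}$ and $\omega=\log^{-2}(1/\varepsilon)$. For fixed $\beta$, $\lambda$ has order $\varepsilon^{\gamma/2-5}/\log^2n$, which is at most $\varepsilon/\omega^2$ for large $n$. Hence

$$D\chi^2\lesssim n^2\varepsilon^{10+\gamma}\log^4n=\beta^{10+\gamma}.$$

Taking $\beta$ small proves Theorem 3(iii). ∎

### B6 Proof of Proposition 1

Under $\mathcal H_0(a)$, take $\theta\in\Theta_\delta$ within $\delta$ of $\theta^*$. Given $\hat m$, the $X_i$ and the $|Z_i|$, the variables $Z_i$ are independent, take the values $\pm|Z_i|$, and have nonnegative means. Hoeffding's inequality bounds the probability of (7) by $\alpha$.

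For the power, Lemma 2(i) and the separation assumption give $\delta+\|\hat g-g\|_2\lesssim\rho/M$ for every $\theta$. For large $M$, (A1) then gives

$$-\mathbb EZ_1\ge\delta^2\Big\{\int q\hat gF-O(\delta\|\hat g\|_2)\Big\}\gtrsim\delta^2\rho^2,\qquad \mathbb EZ_1^2\lesssim\delta\rho^2 .$$

By the inequalities of Chebyshev and Markov, (7) fails with probability at most a constant times

$$\frac{\mathbb EZ_1^2}{n(\mathbb EZ_1)^2}\lesssim\frac1{n\delta^3\rho^2}\asymp\frac{\delta^2}{\rho^2}.$$

By Lemma 2(i), the sum over $\theta\in\Theta_\delta$ is $O(1/M)$. ∎
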